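\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\KL}[2]{\mathcal{D}_{KL}(#1\Vert #2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{The Sample Complexity of Wald Tests between Cluster Representatives in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Phi$-$\Delta$ algorithm of Vershinin, Cohen, and Gurewitz discards a cluster of hypotheses through one Wald Test between two representative distributions. Suitable representatives are known for scalar exponential families. We determine how far the method extends when the representatives may be arbitrary densities. The samples are Gaussian in dimension $d\ge2$ with identity covariance, and means in different clusters are more than $r$ apart. There are $m$ Wald Tests with symmetric thresholds, and every pair of hypotheses from different clusters must be told apart by one of them with error at most $\delta\le2^{-8}$.

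We prove that the optimal expected duration of these tests, for the worst pair of clusters, is $e^{\Theta(\Lambda)}\ln(1/\delta)$, where $\Lambda=d^2r^{-2}(m\ln(em))^{-2/d}$. This holds whenever $\Lambda$ exceeds a constant multiple of $d+|\ln r|$. An unrestricted test needs only polynomially many samples. For fixed $d$ and $H\ge Cr^{-2d}$ hypotheses, the exponent changes to $\Theta((rm)^{-2})$ at $m\approx\log_2H$, provided it stays above a constant multiple of $\ln(1/r)$. Finally, every minimal exponential family with at least two free parameters contains clusters on which a single symmetric Wald Test is exponentially slow.
\end{abstract}

\section{Introduction}
In sequential hypothesis testing, a Decision-Maker (DM) draws samples until the evidence suffices for a decision. The Wald Test \cite{Wald} does this for two hypotheses by comparing one accumulated Log-Likelihood Ratio (LLR) with two thresholds. Armitage \cite{Armitage} handled $H$ hypotheses by running such a contest for every pair, and Chernoff \cite{Chernoff} let the DM choose the action that generates each sample. Recent procedures for Chernoff's model discard hypotheses as they go \cite{VCG0,VCG,Lin}.

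The $\Phi$-$\Delta$ algorithm of Vershinin, Cohen, and Gurewitz \cite{VCG} replaces the pairwise contests by far fewer. It links hypotheses whose Total Variation Distance (TVD) is at most $\varepsilon$ and takes the connected components as clusters. Two clusters then compete through a single Wald Test between representatives. In a scalar exponential family, the clusters are intervals and their facing endpoints are valid representatives. As the error probability $\delta$ vanishes, the contest lasts $O(\varepsilon^{-2}\ln(1/\delta))$ samples on average, by \cite[Lemmas 3, 4, and 7]{VCG} and Pinsker's inequality. That paper raises the option of several representatives per cluster. Its open directions include representatives beyond scalar families, multidimensional distributions, and \emph{virtual} representatives, which need not be among the hypotheses.

Convex clusters are well understood. Huber \cite{Huber} tested contamination neighborhoods through a least favorable pair. Goldenshluger, Juditsky, and Nemirovski \cite{GJN}, following Le Cam and Birg\'e, showed that one likelihood ratio is nearly optimal for two convex parameter sets in Gaussian, Poisson, and discrete models. Unions of convex sets can be handled by combining tests between pairs of pieces \cite{GJN,JN}. However, connected components need not be convex, and splitting them into convex pieces can restore the many contests that clustering was meant to avoid.

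A different line of work shows that Gaussian mixtures with separated means can be exponentially close \cite{MV,ABGRV,RV}. For learning mixtures whose means are pairwise $r$ apart, Qiao et al.\ \cite{Qiao} identify the scale $d^2/r^2$ up to logarithmic factors. This known closeness is what slows down a single contest. It does not settle the case of several contests, since each contest may be responsible for its own freely chosen subsets of the two clusters.

In this paper, we find the trade-off between the number $m$ of contests and their duration. A contest is a Wald Test with symmetric thresholds between arbitrary densities. We require each pair of hypotheses from different clusters to be reliably distinguished by at least one contest, which is the property that a union-bound analysis such as that of \cite{VCG} uses. The first three results below concern Gaussian samples with identity covariance, $d\ge2$, cluster separation $r$, and $\delta\le2^{-8}$.
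\begin{itemize}
\item The worst-case expected duration is $e^{\Theta(\Lambda)}\ln(1/\delta)$ with $\Lambda=d^2r^{-2}(m\ln(em))^{-2/d}$, provided $\Lambda\ge C(d+|\ln r|)$. The constants are absolute (Theorem~\ref{thm:main}).
\item For fixed $d$, a duration polynomial in $1/r$ takes $\Theta(r^{-d}/\ln^{1+d/2}(1/r))$ contests (Corollary~\ref{cor:poly}).
\item For fixed $d$ and at most $H$ hypotheses, where $H\ge Cr^{-2d}$, the same exponent holds for $m\le\log_2H-C$. For $m\ge(1+\xi)\log_2H$ with fixed $\xi>0$, it becomes $\Theta((rm)^{-2})$. Both statements assume that the exponent is at least $C\ln(1/r)$ (Theorem~\ref{thm:H}).
\item In every minimal exponential family with at least two free parameters, some $O(1/\varepsilon)$ hypotheses force a single contest to last $e^{\Omega(1/\varepsilon)}$ samples (Theorem~\ref{thm:family}).
\end{itemize}
Hence the scalar assumption in \cite{VCG} cannot be removed by a better choice of representatives.

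\section{System Model}
\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|x\|_\infty$ for the maximum norm, and $\mathbf e_i$ for the coordinate vectors. The TVD is $\TV{f-g}=\frac12\int|f-g|$. The Kullback--Leibler divergence $\KL fg$ is in nats, and $\log$ is in base two. We put $\sinc t=\sin(\pi t)/(\pi t)$. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

\subsection{Model}
We study one iteration of $\Phi$-$\Delta$, so the action is fixed and the samples $X_1,X_2,\dots$ are independent and identically distributed. Except in Section~\ref{sec:family}, a hypothesis is a mean $\mu\in\R^d$, and the sample density $f_\mu$ is that of $\mathcal N(\mu,I_d)$. The TVD between two hypotheses is an increasing function of the distance between their means. The threshold $\varepsilon$ corresponds to the distance $r$ for which $\Prob(|\mathcal N(0,1)|\le r/2)=\varepsilon$.

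A finite set is \emph{$r$-connected} if any two of its points are joined within it by steps of length at most $r$. A \emph{cluster pair} consists of two nonempty finite $r$-connected sets $\cC_0,\cC_1\subset\R^d$ with $\dist(\cC_0,\cC_1)>r$. These are exactly the instances on which the clustering of \cite{VCG} returns two clusters. A \emph{cross pair} is an element $(a,b)$ of $\cC_0\times\cC_1$.

A \emph{contest} consists of a threshold $\gamma>0$ and two densities $g,h$, the representatives, which are positive on the sample space. It stops at time
\[
N=\inf\Big\{t:\Big|\sum_{i=1}^t\ln\frac{g(X_i)}{h(X_i)}\Big|\ge\gamma\Big\},
\]
and its \emph{verdict} is the sign of the sum. All of $g$, $h$, and $\gamma$ may depend on the clusters and on $\delta$.

Fix $\delta<1/2$ and a budget $n$. Let $\cR^+$ be the set of hypotheses under which $\E N\le n$ and the verdict is $+$ with probability at least $1-\delta$. Define $\cR^-$ likewise. The contest is \emph{reliable} on $\cR^+\cup\cR^-$. It \emph{resolves} a cross pair if one member is in $\cR^+$ and the other is in $\cR^-$. We study
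\[
n_m(\cC_0,\cC_1)=\inf\{n:\text{at most $m$ contests suffice to resolve all cross pairs}\}.
\]
Let $n^*_m$ be its supremum over cluster pairs, and let $n^*_{m,H}$ be its supremum over cluster pairs with at most $H$ hypotheses. The dependence on $d$, $r$, and $\delta$ is suppressed.

For $m=1$, this simply asks the contest to identify the correct cluster. For larger $m$, it is the condition for the reliable verdicts to determine the cluster. Indeed, suppose that all cross pairs are resolved. The DM can run the contests on the same samples until some hypothesis has received all its reliable verdicts, and keep the cluster of that hypothesis. With probability at least $1-m\delta$, this decision is correct and is made by the time the contests that are reliable for the true hypothesis have ended. Conversely, if a cross pair is unresolved, one vector of verdicts agrees with the reliable verdicts of both its members.

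As an example, suppose that the clusters have $k_0$ and $k_1$ representatives. If under every hypothesis some representative of its cluster reliably defeats each rival, as in the analysis of \cite{VCG}, then $k_0k_1$ contests resolve all cross pairs.

The model excludes rules that use the LLR values, the stopping times, or dependence among unreliable verdicts. Some restriction is needed for a lower bound, because the testing problem itself is easy. After $O(1+(d+\ln(1/\delta))/r^2)$ samples, the hypothesis nearest to the sample mean lies in the correct cluster with probability at least $1-\delta$.

\section{Preliminaries}
This section collects the standard facts used in the proofs.

\subsection{The Wald Test}
Let $S_t$ be a sum of $t$ independent copies of a bounded variable $\psi$, and let $N$ be a stopping time of finite mean. Wald's identity states that $\E S_N=\E N\cdot\E\psi$. Wald's inequality states that an almost surely terminating test of $P$ against $Q$, with both error probabilities at most $\alpha<1/2$, satisfies
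\begin{equation}\label{eq:wald}
\E_PN\cdot\KL PQ\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha}.
\end{equation}
Both can be found in \cite{Wald}.

\subsection{Signs of Polynomials}
\begin{itemize}
\item[(F1)] Let $\cX^+,\cX^-\subset\R^d$ be finite. Suppose that no polynomial of degree less than $p$ is positive on $\cX^+$ and negative on $\cX^-$. Then the two sets carry probability measures whose moments of degree less than $p$ agree. This is the separating hyperplane theorem for the vectors of monomials.
\item[(F2)] As $F$ ranges over a $D$-dimensional space of functions, the sets $\{F>0\}$ cut out at most $(eV/D)^D$ subsets of any $V\ge D$ points \cite[Chapter 13]{DGL}.
\end{itemize}

\subsection{Bandlimited Functions}
Let $\cB_\omega$ be the set of continuous functions $F:\R^d\to[-1,1]$ whose distributional Fourier transform is supported in $[-\omega,\omega]^d$. Bernstein's inequality \cite{Nik} gives $|\partial^\alpha F|\le\omega^{\alpha_1+\dots+\alpha_d}$ for every multi-index $\alpha$.

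We use the windows $w_k(y)=\prod_{i=1}^d\sinc^ky_i$, which lie in $\cB_{k\pi}$. The expansion $\sum_{z\in\Z}(t-z)^{-2}=\pi^2/\sin^2\pi t$ and its second derivative give
\begin{equation}\label{eq:sinc}
\sum_{z\in\Z}\sinc^2(t-z)=1,\qquad
\sum_{z\in\Z}\sinc^4(t-z)=1-\tfrac23\sin^2\pi t,\qquad
\sum_{z\in\Z}(t-z)^2\sinc^4(t-z)=\frac{\sin^2\pi t}{\pi^2}.
\end{equation}
The series of shifted windows used below converge boundedly and locally uniformly, so they inherit the spectral support of their terms.

\section{Constructing Virtual Representatives}
In this section, we turn bandlimited functions into contests. We then construct small families of such functions for an arbitrary cluster pair.

\subsection{From Functions to Contests}
A function $F$ \emph{splits} $(a,b)$ with margin $\kappa>0$ if $F(a)$ and $F(b)$ have opposite signs and both have magnitude at least $\kappa$. A family splits a set of pairs if each pair is split by one of its members.

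\begin{lemma}\label{lem:contest}
Let $\delta\le1/e$. If $m$ functions in $\cB_\omega$ split all cross pairs with margin $\kappa$, then
\[
n_m(\cC_0,\cC_1)\le2\kappa^{-2}e^{d\omega^2}\ln(1/\delta).
\]
\end{lemma}
\begin{IEEEproof}
We undo the Gaussian smoothing of each function and realize a multiple of the result as an LLR. See Appendix~\ref{app:contest}.
\end{IEEEproof}

\subsection{Periodic Contests}
It remains to trade the number of functions against their bandwidth. For an integer $q\ge1$, put
\begin{equation}\label{eq:scales}
s=\frac r{24\sqrt d},\qquad L=qs,\qquad\omega=\frac{4\pi}L,\qquad\text{so that}\qquad d\omega^2=\Big(\frac{96\pi d}{qr}\Big)^2.
\end{equation}
A cross pair is \emph{aliased} if $a-b\in L\Z^d+(-2s,2s)^d$. For $q\le3$, every cross pair is aliased.

\begin{lemma}\label{lem:phase}
The $dq$ functions $\sin(2\pi(\mu_i-js)/L)$, with $1\le i\le d$ and $0\le j<q$, lie in $\cB_\omega$. They split all non-aliased cross pairs with margin $2/q$.
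\end{lemma}
\begin{IEEEproof}
After shifting by periods and possibly exchanging $a$ and $b$, some coordinate has $b_i-a_i\in[2s,L/2]$. Choose an integer $j$ with $js-a_i\in[s/2,3s/2]$. Both $js-a_i$ and $b_i-js$ then lie in $[s/2,L/2-s/2]$. The corresponding sinusoid has opposite signs at $a$ and $b$, with magnitudes at least $\sin(\pi/q)\ge2/q$.
\end{IEEEproof}

\subsection{Contests for Aliased Pairs}
The remaining functions must store the shapes of the clusters.

\begin{lemma}\label{lem:alias}
The aliased cross pairs can be split in each of the following ways.
\begin{enumerate}
\item By $q^d$ functions in $\cB_\omega$, with margin $3^{-d}/2$.
\item If $q\ge2^{32}d$, by at most $32q^d/\ln q$ functions in $\cB_\omega$, with margin $2/q$.
\item If $q\ge4$, $\xi>0$, and there are at most $H$ hypotheses, by at most $(1+\xi)\log H+C$ functions in $\cB_{C\omega}$, with margin $1/2$. Here $C$ depends only on $d$ and $\xi$.
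\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part 1) assigns one function to each coset of $L\Z^d$ in $s\Z^d$, so a function stores one bit per period. Part 2) stores order $\ln q$ bits per period in the position of a zero crossing, using the linear write-once memory code of Rivest and Shamir \cite{RS}. Part 3) gives random names to the cells of several shifted grids. See Appendix~\ref{app:alias}.
\end{IEEEproof}

\section{Performance Analysis}
Throughout this section, $d\ge2$ and
\[
M=(m\ln(em))^{1/d},\qquad\Lambda=\frac{d^2}{r^2M^2}.
\]
We bound the expected number of samples from above and from below, and then combine the bounds.

\subsection{Bounding the Expected Number of Samples from Above}
\begin{proposition}\label{prop:upper}
For all $m\ge1$, $r>0$, and $\delta\le1/e$, we have $n^*_m\le8\cdot9^dM^2e^{(3072\pi)^2\Lambda}\ln(1/\delta)$.
\end{proposition}
\begin{IEEEproof}
Take $q=\max\{1,\lfloor M/16\rfloor\}$, so that $M/32\le q\le M$. We check that $m$ functions split all cross pairs. If $q=1$, the single function from part 1) of Lemma~\ref{lem:alias} does so. Otherwise,
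\[
q^d\le16^{-d}m\ln(em)\qquad\text{and}\qquad\ln(em)\le1+d\ln(32q),
\]
where the second inequality follows from $m\le M^d$.

If $2\le q<2^{32}d$, then $\ln(em)\le1+d\ln(2^{37}d)\le16^d/2$. Lemma~\ref{lem:phase} and part 1) use $dq+q^d\le2q^d\le m$ functions. If $q\ge2^{32}d$, then $\ln(em)\le2d\ln q$. Lemma~\ref{lem:phase} and part 2) use at most $34q^d/\ln q\le68d\,16^{-d}m\le m$ functions.

In each case, the margin satisfies $\kappa^{-2}\le4\cdot9^dq^2$. Lemma~\ref{lem:contest} and \eqref{eq:scales} give the bound.
\end{IEEEproof}

\subsection{Bounding the Expected Number of Samples from Below}
A contest that works for several hypotheses also works when the hypothesis is redrawn before every sample. The stability of likelihood-ratio inequalities under mixing is familiar from robust testing and from e-values \cite{Huber,GJN,GHK}. The next lemma derives it from the error probability and duration alone. It holds for any family of distributions.

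\begin{lemma}\label{lem:mix}
Fix a contest and a budget $n$. Let $P$ and $Q$ be finite mixtures of the densities indexed by $\cR^+$ and $\cR^-$, respectively.
\begin{enumerate}
\item If $\delta<1/4$, then $\TV{P-Q}\ge(1-4\delta)/(2n)$.
\item If $\delta\le2^{-8}$, then $\KL PQ\ge\ln(1/\delta)/(33n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

Gaussian mixtures with many equal moments are close, as exploited in \cite{RV,Qiao}. Together with Lemma~\ref{lem:mix}, this shows that a fast contest behaves locally like the sign of a polynomial. Define
\[
\nu_p=\frac{e^{p/2}}{33p}\ln(1/\delta),
\]
and note that $\nu_p\ge e^{p/4}\ln(1/\delta)$ for $p\ge28$.

\begin{lemma}\label{lem:poly}
Let $p\ge d$ be an integer, $\delta\le2^{-8}$, and $n<\nu_p$. Let $\cX$ be a finite subset of a closed ball of radius $\sqrt p/5$. For every contest, some polynomial of degree less than $p$ is positive on $\cX\cap\cR^+$ and negative on $\cX\cap\cR^-$.
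\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

The second dimension enters through the following lemma. On a line, connected clusters cannot interleave. With one more coordinate, they can follow any prescribed pattern.

\begin{lemma}\label{lem:wire}
Let $J\ge1$ be an integer, $R\ge0$, and $0<\rho\le r$. Let $\cY\subset\{y\in\R^{d-1}:|y|\le R\}$ have pairwise distances greater than $r$. Label the \emph{sites} $(4jr,y)$, where $0\le j<J$ and $y\in\cY$, arbitrarily by $0$ and $1$. There are $\rho$-connected sets $\cC_0,\cC_1$ at distance greater than $r$ such that $\cC_i$ contains the sites labeled $i$. They lie in $[-2r,4Jr]\times[-R-2r,R+2r]^{d-1}$ and have at most $C_d(r/\rho)^dJ(1+R/r)^{d-1}$ points in total.
\end{lemma}
\begin{IEEEproof}
We attach the sites to two interlocking combs. See Appendix~\ref{app:wire}.
\end{IEEEproof}

The main lower bound is a counting argument in the tradition of Cover \cite{Cover} and Baum \cite{Baum}. The DM may combine the verdicts by any of $2^{2^m}$ rules. We overcome this freedom by making one rule serve many regions.

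\begin{proposition}\label{prop:count}
Suppose that $p=\lfloor\Lambda/480^2\rfloor\ge d$. There is a cluster pair with at most $C_d(2^m+r^{-2d})$ hypotheses such that $n_m(\cC_0,\cC_1)\ge\nu_p$ for all $\delta\le2^{-8}$.
\end{proposition}
\begin{IEEEproof}
Put $W=\sqrt p/5$ and $t=\lfloor W/(4r)\rfloor+1$. In the ball of radius $W/2$ about the origin of $\R^{d-1}$, take a maximal set $\cY$ with pairwise distances greater than $r$. Comparing volumes gives $|\cY|\ge(W/(2r))^{d-1}$. Use the sites of Lemma~\ref{lem:wire} with $J=Kt$, where $K$ is chosen below. Divide them into $K$ \emph{blocks}, each with $t$ consecutive values of $j$. Every block lies in a ball of radius $W$ and has $V=t|\cY|\ge(W/(4r))^d$ sites.

The polynomials of degree less than $p$ form a space of dimension $D=\binom{p-1+d}d\le(6p/d)^d$. By the choice of $p$,
\[
\frac VD\ge\Big(\frac d{120r\sqrt p}\Big)^d\ge(4M)^d\ge16m\ln(em).
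\]
Since $x^{-1}\log(ex)$ decreases for $x\ge1$, this gives
\begin{equation}\label{eq:half}
\frac{mD}V\log\frac{eV}D\le\frac{2+\ln16}{16\ln2}<\frac12.
\end{equation}

Call a labeling of the sites \emph{realizable} if there are a function $\Psi:\{0,1\}^m\to\{0,1\}$ and polynomials $F_{k,l}$ of degree less than $p$ such that every site $x$ in block $k$ has the label
\[
\Psi\big(\mathbf1\{F_{k,1}(x)>0\},\dots,\mathbf1\{F_{k,m}(x)>0\}\big).
\]
By (F2) and \eqref{eq:half}, at most $2^{2^m+KV/2}$ labelings are realizable. Set $K=\lfloor2^{m+1}/V\rfloor+1$, so that this number is less than $2^{KV}$. Choose a labeling that is not realizable, and extend it to a cluster pair by Lemma~\ref{lem:wire} with $\rho=r$.

Suppose that $m$ contests resolve all cross pairs with a budget $n<\nu_p$. Let $F_{k,l}$ be the polynomial that Lemma~\ref{lem:poly} gives for block $k$ and contest $l$. Any two sites with different labels are resolved by some contest, so their indicator vectors differ, even if they lie in different blocks. The label is therefore a function of the indicator vector. This makes the labeling realizable, a contradiction.

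Finally, $W/(4r)=(6p/d)\cdot d/(120r\sqrt p)\ge24$, so Lemma~\ref{lem:wire} uses at most $C_dKV\le C_d(2^{m+1}+V)$ points. A packing bound and $W\le d/r$ give $V\le C_d(W/r)^d\le C_dr^{-2d}$.
\end{IEEEproof}

When fewer hypotheses are allowed, an alternating pattern gives a weaker bound.

\begin{proposition}\label{prop:line}
Suppose that $p=\lfloor(10rm)^{-2}\rfloor\ge d$. There is a cluster pair with at most $C_dr^{-2}$ hypotheses such that $n_m(\cC_0,\cC_1)\ge\nu_p$ for all $\delta\le2^{-8}$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:wire} with $\cY=\{0\}$, $R=0$, $\rho=r$, $J=mp+1\le r^{-2}$, and alternating labels. The sites span a segment of length $4rmp\le2\sqrt p/5$. If $n<\nu_p$, Lemma~\ref{lem:poly} assigns to each contest a polynomial of degree less than $p$, which changes sign at most $p-1$ times on this segment. Thus the contests resolve at most $m(p-1)$ of the $mp$ pairs of consecutive sites.
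\end{IEEEproof}

For $m=1$, the bound also carries over to the uniform prior of \cite{VCG}. If this instance has $H\le C_dr^{-2}$ hypotheses, a contest with average error at most $\delta/H$ has average duration at least $\nu_p/H$.

\subsection{Scaling Laws}
Propositions~\ref{prop:upper} and~\ref{prop:count} match up to a constant factor in the exponent.

\begin{theorem}[Scaling Law in $d$, $r$, and $m$]\label{thm:main}
There are absolute constants $c,C>0$ with the following property in the Gaussian model. Let $d\ge2$, $r>0$, $m\ge1$, and $\delta\le2^{-8}$. If
\[
\Lambda=\frac{d^2}{r^2(m\ln(em))^{2/d}}\ge C(d+|\ln r|),
\]
then
\[
e^{c\Lambda}\ln(1/\delta)\le n^*_m\le e^{C\Lambda}\ln(1/\delta).
\]
\end{theorem}
\begin{IEEEproof}
For large $C$, we have $\lfloor\Lambda/480^2\rfloor\ge\max\{d,28\}$, and Proposition~\ref{prop:count} gives the lower bound. Since $\Lambda\ge1$ implies $M\le d/r$, the prefactor $8\cdot9^dM^2$ in Proposition~\ref{prop:upper} is $e^{O(d+|\ln r|)}$. This gives the upper bound.
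\end{IEEEproof}

\begin{corollary}[Contests Needed for a Polynomial Duration]\label{cor:poly}
Fix $d\ge2$ and $k\ge3$. As $r\to0$, uniformly in $\delta\le2^{-8}$, the least $m$ with $n^*_m\le r^{-k}\ln(1/\delta)$ is
\[
\Theta\big(r^{-d}/\ln^{1+d/2}(1/r)\big).
\]
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, such an $m$ has $\Lambda=O(\ln(1/r))$. Hence $m\ln(em)=\Omega(r^{-d}\ln^{-d/2}(1/r))$, which gives the lower bound. Conversely, let $m$ be a sufficiently large constant multiple of the displayed order. For small $r$, we then have $M\le1/r$ and $(3072\pi)^2\Lambda\le\frac12\ln(1/r)$, and Proposition~\ref{prop:upper} applies.
\end{IEEEproof}

The instance of Proposition~\ref{prop:count} has exponentially many hypotheses in $m$. The next theorem shows that this is needed for large $m$, and locates the change of behavior at $m\approx\log H$.

\begin{theorem}[Transition at $\log H$ Contests]\label{thm:H}
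Fix $d\ge2$ and $\xi>0$. There are constants $c,C>0$, depending only on $d$ and $\xi$, with the following property in the Gaussian model. Let $r\le1/2$, $\delta\le2^{-8}$, and $H\ge Cr^{-2d}$. For $m$ in either of the ranges below, put
\[
\Lambda_H=\begin{cases}
r^{-2}(m\ln(em))^{-2/d},& m\le\log H-C,\\
r^{-2}m^{-2},& m\ge(1+\xi)\log H.
\end{cases}
\]
If $\Lambda_H\ge C\ln(1/r)$, then $e^{c\Lambda_H}\ln(1/\delta)\le n^*_{m,H}\le e^{C\Lambda_H}\ln(1/\delta)$.
\end{theorem}
\begin{IEEEproof}
In the first range, the instance of Proposition~\ref{prop:count} has at most $H$ hypotheses, so the proof of Theorem~\ref{thm:main} applies. In the second range, Proposition~\ref{prop:line} gives the lower bound.

For the remaining upper bound, use part 3) of Lemma~\ref{lem:alias} with $\xi/2$ in place of $\xi$. This leaves at least $\xi m/(2+2\xi)-O(1)$ of the $m$ functions unused. Put $q=\lfloor\xi m/(4d(1+\xi))\rfloor$. If $m$ exceeds a constant $m_0(d,\xi)$, then $q\ge4$ and there is room for the $dq$ functions of Lemma~\ref{lem:phase}. Lemma~\ref{lem:contest} now gives
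\[
n^*_{m,H}\le q^2e^{O((qr)^{-2})}\ln(1/\delta).
\]
This suffices, because $q=\Theta(m)$ and $q\le m\le1/r$. If $m\le m_0$, then $\Lambda_H=\Theta(r^{-2})$, and Proposition~\ref{prop:upper} with one contest suffices.
\end{IEEEproof}

For example, let $d=2$ and $\log H=r^{-1/2}$. Raising $m$ from $0.99\log H$ to $1.01\log H$ reduces the exponent from order $r^{-3/2}/\ln(1/r)$ to order $r^{-1}$.

\subsection{General Exponential Families}\label{sec:family}
Consider the densities
\[
f_\eta(x)=\zeta(x)\exp\{\langle\eta,T(x)\rangle-A(\eta)\},
\]
where $\eta$ ranges over a nonempty open subset of $\R^d$. The family is \emph{minimal} if no nontrivial linear combination of the coordinates of $T$ is almost surely constant. Clusters are now formed directly with the TVD threshold $\varepsilon$, and $n_m$ is defined as before.

\begin{theorem}[Two Parameters Force Exponential Duration]\label{thm:family}
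For every minimal family with $d\ge2$, there are $c,C,\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$, some set of at most $C/\varepsilon$ hypotheses forms exactly two clusters $\cC_0,\cC_1$ and satisfies
\[
n_m(\cC_0,\cC_1)\ge c\,e^{c/(m\varepsilon)}\qquad\text{for all }m\ge1\text{ and }\delta\le1/8.
\]
\end{theorem}
\begin{IEEEproof}
We follow Proposition~\ref{prop:line}, replacing the Gaussian estimates by analyticity in $\eta$. See Appendix~\ref{app:family}.
\end{IEEEproof}

\section{A Numerical Example}
The constants above are not optimized, but the effect is already large on a small instance. Take Gaussian samples with $d=2$, $\delta=0.01$, and $\varepsilon=0.1$, so that $r\approx0.2513$. Let
\[
\cC_0=\{(0.52i,0):0\le i\le29\}\cup\{(0.52i/3,\,0.25):0\le i\le87\}.
\]
Obtain $\cC_1$ by reflecting $\cC_0$ in the horizontal axis and shifting it to the right by $0.26$. Both sets are $r$-connected, and their distance is $0.26$. They form a cluster pair with $236$ hypotheses.

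The mean of $t$ samples deviates from its expectation by at least $0.13$ with probability $e^{-0.13^2t/2}$. The nearest-hypothesis rule therefore achieves error $0.01$ with $545$ samples.

Now give the point $(0.26j,0)$ the weight $2^{-58}\binom{59}j$, for $0\le j\le59$. The even indices define a mixture $P$ over $\cC_0$, and the odd indices define a mixture $Q$ over $\cC_1$. Up to sign, $P-Q$ is $2^{-58}$ times a finite difference of $f_0$ of order $59$ and step $0.26$. Writing this difference as an iterated integral of the derivative and using \eqref{eq:hermite} in Appendix~\ref{app:poly},
\[
\TV{P-Q}\le0.13^{59}\sqrt{59!}<6.3\times10^{-13}.
\]
By part 1) of Lemma~\ref{lem:mix}, any single contest with error at most $0.01$ under every hypothesis has expected duration above $7\times10^{11}$ under some hypothesis. This holds for all representatives, real or virtual.

\section{Conclusions}
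A single Wald Test between representatives is efficient for scalar exponential families because their clusters cannot interleave. With two parameters they can, and no choice of representatives prevents an exponential duration. For Gaussian samples, we determined the trade-off between the number of contests and their duration, up to a constant factor in the exponent, in the ranges of Theorems~\ref{thm:main} and~\ref{thm:H}. An efficient multidimensional version of $\Phi$-$\Delta$ must therefore restrict the shapes of its clusters, run many contests, or use more than their individually reliable verdicts.

We leave open the exact constant in the exponent, the behavior within the transition window of Theorem~\ref{thm:H}, and the power of rules that exploit dependence among unreliable verdicts.

\appendices
\section{Miscellaneous Proofs}

\subsection{Proof of Lemma~\ref{lem:contest}}\label{app:contest}
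Let $F$ be one of the functions. We may assume that $F(a)\ge\kappa$ and $F(b)\le-\kappa$ for some points $a,b$, since otherwise $F$ splits no pair. With $\nabla^2$ denoting the Laplacian, define
\[
\psi=\sum_{j\ge0}\frac{(-\nabla^2/2)^jF}{j!}.
\]
Bernstein's inequality gives $|\psi|\le U$, where $U=e^{d\omega^2/2}$.

Let $G$ be a constant multiple of a function in $\cB_\omega$. By the same inequality, the Taylor series of $G(\mu+z)$ in $z$ converges to $G(\mu+z)$ and is dominated by a multiple of $\exp(\omega\sum_i|z_i|)$. Taking Gaussian expectations term by term gives
\[
\E_\mu G(X)=\sum_{k\ge0}\frac{(\nabla^2/2)^kG(\mu)}{k!}.
\]
Apply this to each term of $\psi$. The resulting double series converges absolutely, and the terms with a given positive value of $j+k$ cancel. Hence $\E_\mu\psi(X)=F(\mu)$ for every $\mu$.

Put $\lambda=\kappa/U^2$. Hoeffding's lemma gives $\E_\mu e^{\pm\lambda\psi}\le\exp(\pm\lambda F(\mu)+\lambda\kappa/2)$. Therefore
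\begin{equation}\label{eq:super}
\E_\mu e^{-\lambda\psi}<1\quad\text{if }F(\mu)\ge\kappa,\qquad
\E_\mu e^{\lambda\psi}<1\quad\text{if }F(\mu)\le-\kappa.
\end{equation}
In particular, $\E_be^{\lambda\psi}<1$, while $\E_ae^{\lambda\psi}>1$ by Jensen's inequality. Some mixture $h$ of $f_a$ and $f_b$ thus has $\E_he^{\lambda\psi}=1$. Then $g=he^{\lambda\psi}$ is a positive density, and $\ln(g/h)=\lambda\psi$.

Run this contest with $\gamma=\ln(1/\delta)\ge1$, and suppose that $|F(\mu)|\ge\kappa$. By \eqref{eq:super} and the maximal inequality for nonnegative supermartingales, the verdict is opposite to the sign of $F(\mu)$ with probability at most $e^{-\gamma}=\delta$. The increments have magnitude at most $\lambda U\le1$. Applying Wald's identity to $\min\{N,t\}$ and letting $t\to\infty$ gives
\[
\E_\mu N\le\frac{\gamma+1}{\lambda\kappa}\le\frac{2U^2\gamma}{\kappa^2}.
\]
With this budget, the contest resolves every pair that $F$ splits.

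\subsection{Proof of Lemma~\ref{lem:alias}}\label{app:alias}
Let $(a,b)$ be aliased, with $\|a-b-Lz\|_\infty<2s$ for some $z\in\Z^d$. Let $x\in s\Z^d$ be a grid point nearest to $a$, and put $x'=x-Lz$. Then
\begin{equation}\label{eq:alias}
x,x'\in s\Z^d,\qquad x-x'\in L\Z^d,\qquad\|a-x\|_\infty\le3s,\qquad\|b-x'\|_\infty\le3s.
\end{equation}
In particular, $|a-x|$ and $|b-x'|$ are at most $3s\sqrt d=r/8$. Since $|a-b|>r$, we have $z\ne0$, and hence $\|a-b\|_\infty>L-2s$.

\subsubsection{Proof of 1)}
The function $u(\mu)=\max\{-1,1-2\dist(\mu,\cC_0)/r\}$ is $(2/r)$-Lipschitz. It equals $1$ on $\cC_0$ and $-1$ on $\cC_1$. For each offset $o\in\{0,s,\dots,(q-1)s\}^d$, define
\[
F_o(\mu)=\sum_{z\in\Z^d}w_4\Big(\frac{\mu-o}L-z\Big)\,u(o+Lz).
\]
By \eqref{eq:sinc}, the weights have total mass in $[3^{-d},1]$, so $F_o\in\cB_\omega$. After normalization, they define a random point $Y\in o+L\Z^d$ with independent coordinates. By \eqref{eq:sinc} and $|\sin\pi t|\le\pi\dist(t,\Z)$,
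\[
\E|Y-\mu|^2\le3\dist(\mu,o+L\Z^d)^2.
\]
Choose $o$ congruent to $x$ modulo $L\Z^d$. For $\mu\in\{a,b\}$, we obtain $|\E u(Y)-u(\mu)|\le(2/r)\sqrt3\,(r/8)<1/2$. Thus $F_o(a)\ge3^{-d}/2$ and $F_o(b)\le-3^{-d}/2$.

\subsubsection{Proof of 2)}
Put $\beta=\lfloor(\log q)/4\rfloor$, $v=2^{\beta-2}$, and $\ell=2\beta v$. Since $q\ge2^{32}d$,
\[
\beta\ge8,\qquad\beta\ge\frac{\ln q}4,\qquad8\ell^2=2\beta^24^\beta\le16^\beta\le q,\qquad\ell^2+9d\le\frac q4.
\]
Color a point of $s\Z^d$ with $0$ if it is within distance $r/2$ of $\cC_0$, and with $1$ otherwise. The points $x$ and $x'$ in \eqref{eq:alias} have different colors.

\emph{Strips.} For $0\le j<v$, let segment $j$ be $\{(2\beta j+k)s\mathbf e_1:0\le k<\beta\}$. Let the strip $\mathcal T$ be the union of these segments. The set $\mathcal T\cup(\mathcal T+\beta s\mathbf e_1)$ is a run of $\ell$ consecutive grid points. Hence $s\Z^d$ is covered by the sets $o+L\Z^d+\mathcal T$ for at most $2\lceil q/\ell\rceil q^{d-1}\le4q^d/\ell$ offsets $o\in s\Z^d$. We construct $4v$ functions per offset, which is at most $8q^d/\beta\le32q^d/\ln q$ in total.

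\emph{The code.} Fix $o$ and $z\in\Z^d$. Read the $\beta$ colors on segment $j$ of the strip $o+Lz+\mathcal T$ as a number $\chi_j(z)\in\Z_{4v}$, using $4v=2^\beta$. Following \cite{RS}, we choose nested sets
\[
I_0(z)\subset I_1(z)\subset\dots\subset I_{v-1}(z)\subset\Z_{4v}\qquad\text{with}\qquad\sum_{i\in I_j(z)}i\equiv\chi_j(z)\pmod{4v}.
\]
Starting from the empty set, each step adds two distinct unused elements $i,i'$ with the required sum. At most $2v-2$ elements have been used before any step, and the equation $i=i'$ excludes at most two values of $i$. So at most $2(2v-2)+2<4v$ values of $i$ are excluded, and the step is possible.

Let $j_i(z)$ be the first $j$ with $i\in I_j(z)$, or $v$ if there is none. Put $\tau_i(z)=2\beta j_i(z)-\beta/2$.

\emph{The functions.} For $i\in\Z_{4v}$, define
\[
F_{o,i}(\mu)=\sum_{z\in\Z^d}w_2\Big(\frac{\mu-o}L-z\Big)\sin\frac{2\pi(\mu_1-o_1-s\tau_i(z))}L.
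\]
The weights sum to one, and each of the two factors has bandwidth $2\pi/L$. Thus $F_{o,i}\in\cB_\omega$.

Suppose that $\mu=o+Lz+sy$ is within $3s$, in the maximum norm, of a point of segment $j$ of $o+Lz+\mathcal T$. Then $2\beta j-3\le y_1\le2\beta j+\beta+2$ and $|y|^2\le\ell^2+9d$. Since $\beta\ge8$, we have $1\le|y_1-\tau_i(z)|\le\ell\le q/4$, and $y_1-\tau_i(z)$ is positive exactly when $i\in I_j(z)$. The sinusoid indexed by $z$ equals $\sin(2\pi(y_1-\tau_i(z))/q)$. It therefore has the same sign as $y_1-\tau_i(z)$ and magnitude at least $4/q$.

Using $\sinc^2t\ge1-\pi^2t^2/3$, the other terms have total weight
\[
1-w_2(y/q)\le\frac{\pi^2|y|^2}{3q^2}\le\frac1q.
\]
So $F_{o,i}(\mu)$ is within $2/q$ of that sinusoid. It has magnitude at least $2/q$ and is positive exactly when $i\in I_j(z)$.

\emph{Splitting.} For some offset $o$, the points $x$ and $x'$ occupy the same position in the same segment $j$ of two strips $o+Lz+\mathcal T$ and $o+Lz'+\mathcal T$. Their colors differ, so $\chi_j(z)\ne\chi_j(z')$ and $I_j(z)\ne I_j(z')$. For any $i$ in the symmetric difference of these sets, $F_{o,i}$ splits $(a,b)$ with margin $2/q$.

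\subsubsection{Proof of 3)}
We use shifted grids, as in \cite{HM}. Fix an integer $K>4d$ with $K/(K-4d)\le1+\xi$. For $0\le k<K$, grid $k$ partitions $\R^d$ into half-open cubic \emph{cells} of side $L/4$, shifted by $kL/(4K)$ in every coordinate. The common refinement of the grids consists of cubic \emph{tiles} of side $L/(4K)$.

A grid is \emph{safe} for a tile if none of its walls contains a face of the tile. The tile is then at distance at least $L/(4K)$ from those walls. At most $2d$ grids are unsafe for a given tile. Since $q\ge4$, an aliased pair has $\|a-b\|_\infty>L/2$, so its members lie in different cells of every grid.

Give each cell an independent uniform string of
\[
\beta=\Big\lceil\frac{\log(2eK^{d+1}H)}{K-4d}\Big\rceil
\]
signs. Consider two tiles that contain the two members of an aliased pair. Their \emph{bad event} is that their cells have equal strings in every grid that is safe for both. It has probability at most $2^{-\beta(K-4d)}$.

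A bad event involves at most $2K$ cells, a cell contains $K^d$ tiles, and a tile occurs in at most $H$ bad events. Each bad event is thus independent of the family of all bad events other than at most $\Gamma=2K^{d+1}H$ of them, itself included. The Lov\'asz Local Lemma \cite{AS} states that such events can all be avoided if each has probability at most $1/(e\Gamma)$. This holds by the choice of $\beta$. Fix strings for which no bad event occurs.

Each grid and each position in the strings define a function $u:\R^d\to\{-1,1\}$ that is constant on the cells of that grid. There are $K\beta\le(1+\xi)\log H+C$ such functions. Let $Y$ have the probability density $w_2$, and put
\[
F(\mu)=\E\,u\Big(\mu+\frac L{4Kd}Y\Big).
\]
Then $F\in\cB_{2Kd\omega}$. Since $\Prob(\|Y\|_\infty\ge d)\le2/\pi^2<1/4$, we have $uF\ge1/2$ on every tile for which the grid is safe. As no bad event occurs, these functions split all aliased pairs with margin $1/2$.

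\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
Let $\psi$ be the function $\gamma^{-1}\ln(g/h)$ clipped to $[-2,2]$, and put $S_t=\sum_{i\le t}\psi(X_i)$. A step of magnitude at least $2$ from inside $(-1,1)$ exits that interval in the direction of the step. Hence $N$ is the exit time of $S_t$ from $(-1,1)$, the verdict is the sign of $S_N$, and $1\le|S_N|\le3$.

Under a hypothesis in $\cR^+$, we have $\E S_N\ge(1-\delta)-3\delta$. Wald's identity gives $\E\psi\ge(1-4\delta)/n$. The same argument applies to $\cR^-$ with the opposite sign. Averaging over the components of the mixtures,
\begin{equation}\label{eq:drift}
\E_P\psi\ge\frac{1-4\delta}n,\qquad\E_Q\psi\le-\frac{1-4\delta}n.
\end{equation}
Since $\E_P\psi-\E_Q\psi\le4\TV{P-Q}$, part 1) follows.

For part 2), put $\lambda=\frac14\ln(1/\delta)$ and $\alpha=e^{-\lambda}\le1/4$. Under a hypothesis in $\cR^+$,
\[
\E e^{-\lambda S_N}\le e^{-\lambda}+\delta e^{3\lambda}=2\alpha<1.
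\]
This forces $\E e^{-\lambda\psi}<1$. Otherwise $e^{-\lambda S_{\min\{t,N\}}}$ would be a bounded submartingale starting at one, and its limit would have mean at least one. Averaging gives $\E_Pe^{-\lambda\psi}<1$, and symmetrically $\E_Qe^{\lambda\psi}<1$.

Now run the same contest on independent samples from $P$, or from $Q$. By \eqref{eq:drift} and Wald's identity for truncated stopping times, its expected duration is at most $3n/(1-4\delta)\le64n/21$ in both cases. By the maximal inequality for nonnegative supermartingales, it tests $P$ against $Q$ with both errors at most $\alpha$. Inequality \eqref{eq:wald} yields
\[
\frac{64n}{21}\KL PQ\ge\frac12\cdot\frac34\ln\frac1\alpha=\frac3{32}\ln\frac1\delta.
\]
Part 2) follows because $63/2048>1/33$.

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Translate the center of the ball to the origin, and put $W=\sqrt p/5$. Suppose that no such polynomial exists. By (F1), there are probability measures on $\cX\cap\cR^+$ and $\cX\cap\cR^-$ with equal moments of degree less than $p$. Let $P$ and $Q$ be the corresponding Gaussian mixtures.

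The standard normal density $\varphi$ has $\varphi^{(p)}=(-1)^p\mathrm{He}_p\,\varphi$, where the Hermite polynomial $\mathrm{He}_p$ has second moment $p!$ under $\varphi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hermite}
\int|\varphi^{(p)}|\le\sqrt{p!}.
\end{equation}
For a measurable set $E$, let $G(\mu)=\E_\mu[\mathbf1_E-\frac12]$. By \eqref{eq:hermite}, its derivative of order $p$ in any unit direction has magnitude at most $\sqrt{p!}/2$. On the ball, $G$ is therefore within $W^p/(2\sqrt{p!})$ of its Taylor polynomial of degree $p-1$. This polynomial has the same mean under both mixing measures. Using $p!\ge(p/e)^p$,
\[
\TV{P-Q}\le\frac{W^p}{\sqrt{p!}}\le\Big(\frac e{25}\Big)^{p/2}\le e^{-p}.
\]

For $a,b$ in the ball, $|\ln(f_a(x)/f_b(x))|\le2W|x|+W^2/2$, and the same bound then holds for $|\ln(P(x)/Q(x))|$. Under either mixture, $\E|X|^2\le d+W^2\le1.04p$. Hence the $L^2$ norm of $\ln(P/Q)$ under either mixture is at most $2W\sqrt{1.04p}+W^2/2\le p/2$. By the Cauchy--Schwarz inequality,
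\[
\KL PQ\le\int(P-Q)\ln\frac PQ\le\Big(\int|P-Q|\Big)^{1/2}\Big(\int(P+Q)\ln^2\frac PQ\Big)^{1/2}\le pe^{-p/2}.
\]
Part 2) of Lemma~\ref{lem:mix} now gives $n\ge\nu_p$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:wire}}\label{app:wire}
We first build two compact connected sets. Write a point as $(x_1,x')$ with $x'\in\R^{d-1}$. For $0\le j\le J$, \emph{plate} $j$ lies in the hyperplane $x_1=(4j-2)r$. It consists of the disc $|x'|\le R$ and a segment of length $R+2r$ that leaves the center of the disc in the direction $(-1)^j\mathbf e_2$. Every site lies midway between an even plate and an odd plate.

For $i\in\{0,1\}$, let $\mathcal K_i$ be the union of:
\begin{itemize}
\item the plates of parity $i$;
\item the \emph{spine} $\{t\mathbf e_1+(-1)^i(R+2r)\mathbf e_2:-2r\le t\le(4J-2)r\}$;
\item for each site labeled $i$, a \emph{spur}, namely the segment of length $2r$ parallel to $\mathbf e_1$ that joins the site to the adjacent plate of parity $i$.
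\end{itemize}
Each $\mathcal K_i$ is compact and connected, and lies in the stated box.

We check that $\dist(\mathcal K_0,\mathcal K_1)>r$. Each spine is at distance at least $2r$ from the other set, by the second coordinate. Each plate is at distance at least $2r$ from the plates and spurs of the other set, by the first coordinate. Two spurs with different $y\in\cY$ are more than $r$ apart. Two spurs with the same $y$ and different labels could meet only at a site, and each contains only its own site, so they are disjoint. Their endpoints have first coordinates in $2r\Z$, so they are at least $2r$ apart.

Let $\cC_i$ be a maximal subset of $\mathcal K_i$ that contains the sites labeled $i$ and has pairwise distances greater than $\rho/2$. A packing bound in the box gives the stated cardinality. The closed balls of radius $\rho/2$ around $\cC_i$ cover $\mathcal K_i$. If $\cC_i$ were not $\rho$-connected, these balls would divide $\mathcal K_i$ into two disjoint nonempty closed sets, which is impossible.

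\subsection{Proof of Theorem~\ref{thm:family}}\label{app:family}
After translating the parameter, we may assume that $\eta=0$ is in the parameter set. Near $0$, the map $\eta\mapsto f_\eta$ is continuously differentiable into $L^1$. Its derivative at $0$ is $v\mapsto\langle v,T-\E_0T\rangle f_0$, which is injective by minimality. Hence there are $W>0$ and $0<c_1\le c_2$ such that
\[
c_1|\eta-\eta'|\le\TV{f_\eta-f_{\eta'}}\le c_2|\eta-\eta'|\qquad\text{for }|\eta|,|\eta'|\le W.
\]

For a measurable set $E$, the probability of $E$ under the parameter $z\mathbf e_1$ is
\[
G_E(z)=\frac{\int_E\zeta e^{zT_1}}{\int\zeta e^{zT_1}}.
\]
Both integrals are holomorphic for complex $z$ near $0$. The denominator is nonzero there, and the numerator is bounded uniformly in $E$. After shrinking $W$, all the functions $G_E$ are holomorphic on a neighborhood of the disc $|z|\le2W$ and bounded on that disc by a common constant $U$. By Cauchy's estimates, $G_E$ is within $2U2^{-p}$ of its Taylor polynomial of degree $p-1$ on $[-W,W]$, for every $p\ge1$.

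Apply Lemma~\ref{lem:wire} with $r=\varepsilon/c_1$, $\rho=\varepsilon/c_2$, $\cY=\{0\}$, $R=0$, $J=\lfloor W/(8r)\rfloor$, and alternating labels. For small $\varepsilon$, we have $J\ge2$, and the resulting $O(1/\varepsilon)$ points lie in the ball $|\eta|\le W$. Steps of length at most $\rho$ have TVD at most $\varepsilon$, while cross pairs have TVD greater than $\varepsilon$. Thus $\cC_0$ and $\cC_1$ are exactly the clusters.

Suppose that $m$ contests resolve all cross pairs with budget $n$. One of them resolves at least $p=\lceil(J-1)/m\rceil$ pairs of consecutive sites. A univariate polynomial that is positive on the sites in its $\cR^+$ and negative on the sites in its $\cR^-$ has at least $p$ zeros, so it has degree at least $p$. By (F1), these two sets of sites carry probability measures with equal moments of degree less than $p$. The corresponding mixtures satisfy $\TV{P-Q}\le4U2^{-p}$.

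For $\delta\le1/8$, part 1) of Lemma~\ref{lem:mix} gives $n\ge2^p/(16U)$. Since $J-1=\Omega(1/\varepsilon)$, this proves the theorem.

\end{document}
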